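\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\normp}[1]{\lVert#1\rVert_{\mathbf{P}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}^\infty}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof of Frequency Bias in Neural Network Training\\ by Bracketing the Kernel}
\author{Claude}
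\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An overparameterized neural network (NN) learns different frequencies at different speeds because its residual nearly obeys a linear recurrence given by the Neural Tangent Kernel (NTK). Yu, Yang, and Townsend proved this for 2-layer ReLU NNs trained by gradient descent on any positive definite quadratic loss. We give a proof of about one page. The matrix that advances the residual by one step lies, entry by entry, between the kernels of two untrained NNs whose biases are shifted down and up. One variance bound for these two kernels replaces the usual separate estimates for the initial kernel, its drift during training, and the neurons that switch during a step. The proof has explicit constants, and one width suffices for all iterations.
\end{abstract}

\section{Introduction}
A wide neural network (NN) trained by gradient descent tends to fit the low frequencies of its target before the high ones~\citep{rahaman}. The Neural Tangent Kernel (NTK)~\citep{jacot} explains this ``frequency biasing'' for uniform data on the sphere~\citep{basri}. \citet{yyt} extended the explanation to nonuniform data by putting quadrature weights in the loss, and they showed that a Sobolev loss can tune the bias. Both results rest on their Theorem~1. It concerns the loss $\frac12(\by-\bu)^\top\bP(\by-\bu)$, where $\by$ holds the labels, $\bu$ holds the outputs of the NN, and $\bP$ is symmetric positive definite (SPD). If $\bH$ is the NTK matrix and $\eta$ is the step size, the theorem says that after $k$ steps
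\begin{equation}\label{eq:goal}
\by-\bu(k)\approx(\bI-2\eta\bH\bP)^k\by .
\end{equation}
This paper gives a simpler proof of that theorem and derives the two frequency biasing theorems from it.

For ReLU NNs, the proofs of statements like~\eqref{eq:goal} that we know follow~\citet{du}. They introduce the tangent kernel $\mathbf{H}(k)$ of the NN at step $k$ and estimate three errors:
\begin{enumerate}
\item[(i)] the sampling error $\mathbf{H}(0)-\bH$;
\item[(ii)] the drift $\mathbf{H}(k)-\mathbf{H}(0)$, by counting the neurons that have switched on or off;
\item[(iii)] the error made by $\mathbf{H}(k)$ in describing a finite step, during which more neurons switch.
\end{enumerate}
\citet[Thm.~4.1]{arora} treat $\bP=\bI$ in this way, on top of the convergence theorem of~\citet{du}. Their step size is proportional to the smallest eigenvalue of $\bH$. \citet{suyang} allow larger steps by splitting the neurons according to their output signs and bounding the residual with four time-dependent matrices. \citet{yyt} adapt that argument to a general $\bP$ in four lemmas. For smooth activations one can instead average the Jacobian along a step and use its Lipschitz continuity~\citep{oymak}, but the Jacobian of a ReLU NN is discontinuous. \citet{nguyen} avoids activation patterns by training the output layer as well, and proves that the loss converges rather than~\eqref{eq:goal}.

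We use monotonicity in place of continuity. The derivative of ReLU is nondecreasing. Suppose that no input to a ReLU has moved by more than $R$. Then every tangent or secant slope met in training lies between the slopes at the initial input minus $R$ and plus $R$. The matrix that describes a step \emph{exactly} is built from products of such slopes, so it lies between the kernels of the initial NN with all biases set to $-R$ and to $+R$. These two kernels are averages of independent terms and do not depend on the training, so they can be compared with $\bH$ directly. We never introduce $\mathbf{H}(k)$ or the set of switched neurons.

Several ingredients are borrowed. Averaging the derivative along a step to get an exact recurrence is the device of~\citet{os} and~\citet{oymak}. The induction in which decay of the residual limits the motion of the weights is due to~\citet{du}, who also use the bound on the Gaussian density that we need. Bracketing by monotonicity is the classical idea behind the Glivenko--Cantelli theorem. A one-sided relative, which keeps only the neurons with a large initial margin in order to bound the kernel from below, appears in~\citet[App.~B]{yeganegi}. To our knowledge, the two-sided bracket of the exact one-step matrix is new.

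{\bf Contributions.} The paper makes three contributions.

(1) We prove Theorem~1 of~\citet{yyt} with one lemma and a short induction (see Theorem~\ref{thm:main}). The only tail bound used is Markov's inequality.

(2) The same proof gives more. Three of the four terms in the original width condition are dropped, including both that grow with the number of iterations. We make the dependence on the labels explicit and show that it cannot be omitted (see Proposition~\ref{prop:labels}).

(3) We obtain the frequency biasing theorems for the $L^2$ and Sobolev losses (see Theorems~\ref{thm:L2} and~\ref{thm:sob}) from the telescoping inequality that also ends the main proof.

\section{Preliminaries and notation}\label{sec:prelim}
We work in the setting of~\citet{yyt}. Let $d\geq2$, let $\bx_1,\ldots,\bx_n\in\sS^{d-1}$ be distinct, and let $\by\in\R^n$. The NN is
\[
\mathcal{N}(\bx)=\frac{1}{\sqrt m}\sum_{r=1}^m a_r\,\relu(\bw_r^\top\bx+b_r),\qquad \relu(t)=\max(t,0).
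\]
At initialization $\bw_r\sim N(\mathbf{0},\kappa^2\bI)$ with $\kappa>0$, $b_r=0$, and $a_r$ is a uniform random sign, all independently. The signs stay fixed. The $\bw_r$ and $b_r$ are trained by gradient descent with step size $\eta$ on $\frac12(\by-\bu)^\top\bP(\by-\bu)$, where $u_i=\mathcal{N}(\bx_i)$, $\bP$ is SPD, and $\relu'(t)=\ind{t\geq0}$. We write
\[
\bz(k)=\by-\bu(k),\qquad \phi_{ri}(k)=\bw_r(k)^\top\bx_i+b_r(k),\qquad Q_{ij}=\tfrac12(1+\bx_i^\top\bx_j)\in[0,1].
\]
By the chain rule, one step changes the preactivations $\phi_{ri}$ by
\begin{equation}\label{eq:gd}
\phi_{ri}(k+1)-\phi_{ri}(k)=\frac{2\eta a_r}{\sqrt m}\sum_{j=1}^nQ_{ij}\,\ind{\phi_{rj}(k)\geq0}\,(\bP\bz(k))_j .
\end{equation}
The NTK matrix is defined by
\[
H^\infty_{ij}=Q_{ij}h_{ij},\qquad h_{ij}=\mathbb{P}\big(\phi_{1i}(0)\geq0,\ \phi_{1j}(0)\geq0\big)=\frac{\pi-\arccos(\bx_i^\top\bx_j)}{2\pi}.
\]
Thus $H^\infty_{ij}=K^\infty(\bx_i^\top\bx_j)$ with $K^\infty(t)=(1+t)(\pi-\arccos t)/(4\pi)$. Let $\mathcal{H}^d_\ell$ be the space of real spherical harmonics of degree $\ell$, with orthonormal basis $\{Y_{\ell,p}\}_p$. The Funk--Hecke formula~\citep{seeley}, which the main proof does not use, gives numbers $\mu_\ell$ such that
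\begin{equation}\label{eq:fh}
\int_{\sS^{d-1}}K^\infty(\bx^\top\bx')f(\bx')\,d\bx'=\mu_\ell f(\bx),\qquad f\in\mathcal{H}^d_\ell .
\end{equation}
The next facts are known~\citep{basri,yyt}. The supplementary material has a brief proof.

\begin{prop}\label{prop:spd}
The matrix $\bH$ is SPD, and $\mu_\ell>0$ for every $\ell\geq0$.
\end{prop}

Let $\normp{\bv}=(\bv^\top\bP\bv)^{1/2}$, with the same symbol for the induced operator norm. We set
\[
M_{\bP}=\|\bP\|_2^{1/2},\qquad B=nM_{\bP}^2,\qquad Z=1+\normp{\by},\qquad \bA=\bI-2\eta\bH\bP .
\]
Since $\normp{\bv}\leq M_{\bP}\|\bv\|_2$ and $\|\bP\bv\|_2\leq M_{\bP}\normp{\bv}$, every vector $\bv$ and matrix $\mathbf{X}$ satisfy
\begin{equation}\label{eq:norms}
\|\bP\bv\|_1\leq\sqrt B\,\normp{\bv},\qquad \normp{\mathbf{X}\bP}\leq(B/n)\|\mathbf{X}\|_F .
\end{equation}
The matrix $\bH\bP$ is self-adjoint and positive definite in the inner product given by $\bP$. Let $\lambda_0>0$ be its smallest eigenvalue. As $0\leq H^\infty_{ij}\leq1/2$, all its eigenvalues lie in $[\lambda_0,B/2]$ by~\eqref{eq:norms}. We always assume $0\leq\eta\leq1/B$, so $\normp{\bA}=1-2\eta\lambda_0\leq1$. For any sequence of vectors, the identity $\bv(k)-\bA^k\bv(0)=\sum_{t<k}\bA^{k-1-t}(\bv(t+1)-\bA\bv(t))$ therefore gives
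\begin{equation}\label{eq:tele}
\normp{\bv(k)-\bA^k\bv(0)}\leq\sum_{t=0}^{k-1}\normp{\bv(t+1)-\bA\bv(t)} .
\end{equation}

\section{The residual of training with a general quadratic loss}\label{sec:general}
The main theorem says that a small initialization and a large width make~\eqref{eq:goal} accurate at every iteration.

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let $0<\epsilon<1$ and $0<\delta<1$. Suppose that
\begin{equation}\label{eq:hyp}
0\leq\eta\leq\frac1B,\qquad \kappa\leq\frac\epsilon2\sqrt{\frac\delta B},\qquad m\geq\frac{256\,Z^4B^3}{\kappa^2\epsilon^2\lambda_0^4}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\normp{\by-\bu(k)-(\bI-2\eta\bH\bP)^k\by}\leq\epsilon
\end{equation}
for all $k\geq0$ simultaneously.
\end{thm}

The proof is in Appendix~\ref{app:main}. The bracket shows that one step multiplies the residual by $\bA$, up to a small relative error, as long as the preactivations are near their initial values. The residual then decays geometrically, which keeps the preactivations there and makes the errors summable.

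Theorem~1 of~\citet{yyt} asserts~\eqref{eq:main} for $0\leq k\leq T$, with the same probability, under the conditions $0\leq\eta\leq1/(2B)$, $\kappa\leq C_1\epsilon\sqrt{\delta/B}$, and
\begin{equation}\label{eq:orig}
m\geq C_2\left(\frac{B^3}{\kappa^2\epsilon^2}\big(\lambda_0^{-4}+\eta^4T^4\epsilon^4\big)+\frac{B^2\log(n/\delta)}{\epsilon^2}\big(\lambda_0^{-2}+\eta^2T^2\epsilon^2\big)\right).
\end{equation}
It follows from Theorem~\ref{thm:main} with $C_1=1/2$ and $C_2=256Z^4$, using only the first of the four terms in~\eqref{eq:orig}. Their statement lists $d$ as the only parameter of the constants, while their proof treats $\normp{\by}$ as bounded and absorbs it into the constant $C$ at the end of their Lemma~4. Under that convention our $C_2$ is a constant too. The statement is false without such a convention.

\begin{prop}\label{prop:labels}
For no $d\geq2$ are there constants $C_1,C_2>0$ that make the assertion of the preceding paragraph true for all label vectors $\by$.
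\end{prop}

Taking the trace of $\bH\bP$ shows that $\lambda_0\leq B/(2n)$, so the widths in~\eqref{eq:hyp} and~\eqref{eq:orig} grow with $n$. Over a bounded training time our proof does not need $\lambda_0$.

\begin{cor}\label{cor:finite}
Suppose~\eqref{eq:hyp} holds with $\lambda_0$ replaced by any number $\lambda\in(0,B]$. Then, with probability at least $1-\delta$, \eqref{eq:main} holds for all $k$ with $2\eta\lambda k\leq1$.
\end{cor}

This width depends on the data only through $B$ and $Z$. Widths that avoid the smallest eigenvalue were obtained in related settings by~\citet{suyang} and~\citet{oymak}.

\section{Frequency biasing with a quadrature-weighted loss}\label{sec:L2}
Now let $y_i=g(\bx_i)$, where $g=g_0+\cdots+g_L$ and $g_\ell\in\mathcal{H}^d_\ell$, and write $\by^\ell=(g_\ell(\bx_i))_{i=1}^n$. Let $c_1,\ldots,c_n>0$ be quadrature weights whose sum is the area $A_d$ of $\sS^{d-1}$. With $E(f)=\sum_ic_if(\bx_i)-\int_{\sS^{d-1}}f$ and $K_i(\bx)=K^\infty(\bx_i^\top\bx)$, the quadrature errors that we need are\footnote{This is the sign used in the proofs of~\citet{yyt}. Their displayed definition of the quadrature error has the opposite sign.}
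\[
e^a_{\ell,j,p}=E(g_\ell Y_{j,p}),\qquad e^b_{i,j,p}=E(K_iY_{j,p}),\qquad e^c_{j,\ell}=E(g_jg_\ell),\qquad e^d_{i,\ell}=E(K_ig_\ell).
\]
The following is Theorem~2 of~\citet{yyt}, extended to all iterations.

\begin{thm}\label{thm:L2}
Let $\bP=\mathrm{diag}(c_1,\ldots,c_n)$. Assume~\eqref{eq:hyp} and that $q_\ell=1-2\eta\mu_\ell>0$ for $0\leq\ell\leq L$. With probability at least $1-\delta$, for all $k\geq0$,
\[
\normp{\by-\bu(k)}=\Big(\sum_{\ell=0}^Lq_\ell^{2k}\|g_\ell\|_{L^2}^2+\varepsilon_1(k)\Big)^{1/2}+\varepsilon_2(k)+\varepsilon_3(k),
\]
where
\[
\varepsilon_1(k)=\sum_{j,\ell=0}^Lq_j^kq_\ell^ke^c_{j,\ell},\qquad |\varepsilon_2(k)|\leq\sum_{\ell=0}^L\frac{\sqrt{A_d}}{\mu_\ell}\max_i|e^d_{i,\ell}|,\qquad|\varepsilon_3(k)|\leq\epsilon .
\]
\end{thm}

Up to quadrature errors, frequency $\ell$ thus shrinks by the factor $q_\ell$ per step, however the data are distributed. The proof in Appendix~\ref{app:freq} applies~\eqref{eq:tele} to the sequence $q_\ell^k\by^\ell$.

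\section{Frequency biasing with a discretized Sobolev loss}\label{sec:sob}
A Sobolev loss gives frequency $j$ the weight $\omega_j=(1+j)^{2s}$, where $s\in\R$. For a cutoff $\ell_{\max}\geq L$, its matrix is
\[
\bP_s=\sum_{j=0}^{\ell_{\max}}\sum_p\omega_j\,\mathbf{a}_{j,p}\mathbf{a}_{j,p}^\top,\qquad(\mathbf{a}_{j,p})_i=c_iY_{j,p}(\bx_i).
\]
The same argument gives Theorem~4 of~\citet{yyt}, again for all iterations.

\begin{thm}\label{thm:sob}
Let $\bP=\bP_s$ be positive definite. Assume~\eqref{eq:hyp} and that $1-2\eta\mu_\ell\omega_\ell>0$ for $0\leq\ell\leq L$. With probability at least $1-\delta$, for all $k\geq0$,
\[
\by-\bu(k)=\sum_{\ell=0}^L(1-2\eta\mu_\ell\omega_\ell)^k\by^\ell+\boldsymbol{\varepsilon}_1(k)+\boldsymbol{\varepsilon}_2(k),\qquad\normp{\boldsymbol{\varepsilon}_2(k)}\leq\epsilon,
\]
where
\[
\normp{\boldsymbol{\varepsilon}_1(k)}\leq\sum_{\ell=0}^L\frac{\normp{\boldsymbol{\varepsilon}^\ell}}{\mu_\ell},\qquad
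\varepsilon^\ell_i=e^d_{i,\ell}+\sum_{j=0}^{\ell_{\max}}\frac{\omega_j}{\omega_\ell}\sum_pe^a_{\ell,j,p}\big(\mu_jY_{j,p}(\bx_i)+e^b_{i,j,p}\big).
\]
\end{thm}

The rate for frequency $\ell$ is now set by $\mu_\ell(1+\ell)^{2s}$, which is how $s$ tunes the bias.

\section{Discussion}
The errors (i)--(iii) come from passing through the tangent kernels $\mathbf{H}(k)$ and $\mathbf{H}(0)$ on the way from a finite step to $\bH$. The bracket goes there directly. This removes from the proof of~\citet{yyt} the splitting of the neurons by output sign, the two-sided inequalities for the residual, the counts of switched neurons, and both uses of Hoeffding's inequality. Comparing each step with the fixed matrix $\bA$ also removes the products of time-dependent matrices. The weights need not be near their initial values in any sense other than through the preactivations at the data. We do not claim that the width in~\eqref{eq:hyp} is optimal.

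\newpage
\appendix
\section*{Supplementary Material}
Appendix~\ref{app:spd} proves Proposition~\ref{prop:spd}. Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and then the two side results of Section~\ref{sec:general}. Appendix~\ref{app:freq} proves Theorems~\ref{thm:L2} and~\ref{thm:sob}.

\section{The kernel is positive definite}\label{app:spd}
We use the familiar method of power series and tensor powers (see~\citealp[App.~A.4]{jacot}, and~\citealp{os}).

\begin{proof}[Proof of Proposition~\ref{prop:spd}]
The Maclaurin series of $\pi-\arccos t=\pi/2+\arcsin t$ converges absolutely on $[-1,1]$. It gives $K^\infty(t)=\sum_{k\geq0}\beta_k(t^k+t^{k+1})$ with all $\beta_k\geq0$, and $\beta_k>0$ if $k$ is zero or odd. Let $t_{ij}=\bx_i^\top\bx_j$. The matrix $(t_{ij}^k)$ is the Gram matrix of the tensors $\bx_i^{\otimes k}$, so each matrix $(t_{ij}^k(1+t_{ij}))$ is positive semidefinite. These matrices tend to $2\bI$ as $k\to\infty$, because $-1\leq t_{ij}<1$ for $i\neq j$. Hence some term of the series for $\bH$ is positive definite, and so is $\bH$.

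Regrouping gives $K^\infty(t)=\sum_k\alpha_kt^k$ with every $\alpha_k>0$. By~\eqref{eq:fh}, $\mu_\ell=\sum_k\alpha_k\|\int Y_{\ell,1}(\bx)\bx^{\otimes k}d\bx\|_2^2$. The term $k=\ell$ is positive, since $Y_{\ell,1}$ is a homogeneous polynomial of degree $\ell$ and is not orthogonal to itself.
\end{proof}

\section{The residual of neural network training}\label{app:main}
\subsection{The bracket and the proof of Theorem~\ref{thm:main}}

\begin{lem}\label{lem:bracket}
Let $\rho>0$. With probability at least $1-1/(2m\rho^2)$, the following holds for every $k\geq0$. If $|\phi_{ri}(t)-\phi_{ri}(0)|\leq\kappa\rho$ for all $r$, all $i$, and $t\in\{k,k+1\}$, then
\[
\normp{\bz(k+1)-\bA\bz(k)}\leq4\eta B\rho\,\normp{\bz(k)} .
\]
\end{lem}

\begin{proof}
Shift the initial biases by $\pm\kappa\rho$ and define
\[
F^\pm_{ij}=\frac1m\sum_{r=1}^m\ind{\phi_{ri}(0)\pm\kappa\rho\geq0}\,\ind{\phi_{rj}(0)\pm\kappa\rho\geq0},\qquad V_{ij}=\max_\pm|F^\pm_{ij}-\E F^\pm_{ij}| .
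\]
Since $\phi_{ri}(0)\sim N(0,\kappa^2)$, a shift changes each of the two indicators with probability at most $\rho/\sqrt{2\pi}$. Thus $|\E F^\pm_{ij}-h_{ij}|\leq\rho$. Each $F^\pm_{ij}$ is an average of $m$ independent Bernoulli variables and has variance at most $1/(4m)$, so $\E\|\mathbf{V}\|_F^2\leq n^2/(2m)$. By Markov's inequality, $\|\mathbf{V}\|_F\leq n\rho$ with the stated probability. We work on this event, which does not involve $k$.

Let $\theta_{ri}=\int_0^1\ind{(1-\tau)\phi_{ri}(k)+\tau\phi_{ri}(k+1)\geq0}\,d\tau$ be the average slope of ReLU along the step, so that
\[
\relu(\phi_{ri}(k+1))-\relu(\phi_{ri}(k))=\theta_{ri}\,\big(\phi_{ri}(k+1)-\phi_{ri}(k)\big).
\]
Insert~\eqref{eq:gd}, multiply by $a_r/\sqrt m$, and sum over $r$. As $a_r^2=1$, we get the exact recurrence
\[
\bz(k+1)=(\bI-2\eta\bG\bP)\bz(k),\qquad G_{ij}=Q_{ij}F_{ij},\qquad F_{ij}=\frac1m\sum_{r=1}^m\theta_{ri}\,\ind{\phi_{rj}(k)\geq0}.
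\]
By hypothesis, the whole segment from $\phi_{ri}(k)$ to $\phi_{ri}(k+1)$ lies within $\kappa\rho$ of $\phi_{ri}(0)$. The function $\ind{\,\cdot\geq0}$ is nonnegative and nondecreasing, so
\[
F^-_{ij}\leq F_{ij}\leq F^+_{ij}.
\]
Hence $|G_{ij}-H^\infty_{ij}|\leq|F_{ij}-h_{ij}|\leq\rho+V_{ij}$, and $\|\bG-\bH\|_F\leq2n\rho$. Now apply~\eqref{eq:norms} to $\bz(k+1)-\bA\bz(k)=2\eta(\bH-\bG)\bP\bz(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho=\epsilon\lambda_0/(8BZ)$. The condition on $m$ in~\eqref{eq:hyp} then reads
\begin{equation}\label{eq:radius}
2\sqrt{B/m}\;Z/\lambda_0\leq\kappa\rho .
\end{equation}
Together with $\kappa^2\leq\delta/B$ and $\lambda_0\leq B$, this gives $m\rho^2\geq B/(\kappa\lambda_0)^2\geq1/\delta$. So the event of Lemma~\ref{lem:bracket} fails with probability at most $\delta/2$. The independent signs give $\E u_i(0)^2=\kappa^2/2$, whence $\E\normp{\bu(0)}^2\leq B\kappa^2/2\leq\epsilon^2\delta/8$. By Markov's inequality, the event $\normp{\bu(0)}\leq\epsilon/2$ also fails with probability at most $\delta/2$. Assume that both events occur.

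We show by induction that $\normp{\bz(k)}\leq(1-\eta\lambda_0)^kZ$. This holds for $k=0$. If it holds up to $k$, then
\begin{equation}\label{eq:sum}
\eta\sum_{t=0}^k\normp{\bz(t)}\leq Z/\lambda_0 .
\end{equation}
By~\eqref{eq:gd} and~\eqref{eq:norms}, step $t$ moves each preactivation by at most $2\eta\sqrt{B/m}\,\normp{\bz(t)}$. By~\eqref{eq:sum} and~\eqref{eq:radius}, all preactivations stay within $\kappa\rho$ of their initial values through time $k+1$. Lemma~\ref{lem:bracket} gives
\begin{equation}\label{eq:step}
\normp{\bz(k+1)-\bA\bz(k)}\leq\frac{\epsilon}{2Z}\,\eta\lambda_0\normp{\bz(k)} .
\end{equation}
Since $\normp{\bA}=1-2\eta\lambda_0$ and $\epsilon\leq2Z$, we get $\normp{\bz(k+1)}\leq(1-\eta\lambda_0)\normp{\bz(k)}$, which completes the induction.

Thus~\eqref{eq:sum} and~\eqref{eq:step} hold for all $k$, and~\eqref{eq:tele} yields $\normp{\bz(k)-\bA^k\bz(0)}\leq\epsilon/2$. Finally, $\normp{\bA^k\bz(0)-\bA^k\by}\leq\normp{\bu(0)}\leq\epsilon/2$.
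\end{proof}

\subsection{The size of the labels and bounded training times}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
Take $n=1$, $\bP=1$, $T=1$, and $\eta=\epsilon=\delta=1/2$. Then $B=1$, $\lambda_0=1/2$, and $\bA=1/2$. Given $C_1$ and $C_2$, fix an admissible $\kappa$ and an odd $m$ satisfying~\eqref{eq:orig}. By~\eqref{eq:gd},
\[
\phi_{r1}(1)=\phi_{r1}(0)+a_rm^{-1/2}\,\ind{\phi_{r1}(0)\geq0}\,(y-u(0)).
\]
Fix the initialization and let $y\to\infty$. Then $u(1)/y\to J/m$, where $J$ is the number of $r$ with $a_r=1$ and $\phi_{r1}(0)\geq0$. Since $m$ is odd, $J/m\neq1/2$, and so $|y-u(1)-y/2|\to\infty$ for every initialization. The probability of~\eqref{eq:main} at $k=1$ therefore tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Repeat the proof of Theorem~\ref{thm:main} with $\lambda$ in place of $\lambda_0$. The first paragraph is unchanged. Fix an integer $T$ with $2\eta\lambda T\leq1$, and take as induction hypothesis $\normp{\bz(k)}\leq(1+\eta\lambda)^kZ$ for $k\leq T$. This bound is at most $e^{1/2}Z\leq2Z$, so for $k<T$ the left side of~\eqref{eq:sum} is at most $2\eta TZ\leq Z/\lambda$. Then~\eqref{eq:step} follows as before, and $\normp{\bA}\leq1$ completes the induction. The last paragraph applies to every $k\leq T$.
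\end{proof}

\section{The frequency biasing theorems}\label{app:freq}
Both theorems use the following bound for approximate eigenvectors, which also underlies the proofs of~\citet{yyt}.

\begin{lem}\label{lem:eig}
If $\nu_0,\ldots,\nu_L>0$ satisfy $2\eta\nu_\ell<1$, then for all $k\geq0$,
\[
\Big\|\bA^k\by-\sum_{\ell=0}^L(1-2\eta\nu_\ell)^k\by^\ell\Big\|_{\bP}\leq\sum_{\ell=0}^L\nu_\ell^{-1}\normp{\bH\bP\by^\ell-\nu_\ell\by^\ell}.
\]
\end{lem}

\begin{proof}
For $\bv(t)=(1-2\eta\nu_\ell)^t\by^\ell$ we have $\bv(t+1)-\bA\bv(t)=2\eta(1-2\eta\nu_\ell)^t(\bH\bP\by^\ell-\nu_\ell\by^\ell)$. Apply~\eqref{eq:tele}, bound the geometric series, and sum over $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
By~\eqref{eq:fh}, the vector $\bH\bP\by^\ell-\mu_\ell\by^\ell$ has entries $e^d_{i,\ell}$, so its norm is at most $\sqrt{A_d}\max_i|e^d_{i,\ell}|$. Set
\[
\varepsilon_3(k)=\normp{\bz(k)}-\normp{\bA^k\by},\qquad\varepsilon_2(k)=\normp{\bA^k\by}-\Big\|\sum_\ell q_\ell^k\by^\ell\Big\|_{\bP}.
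\]
Theorem~\ref{thm:main} bounds $\varepsilon_3(k)$, and Lemma~\ref{lem:eig} with $\nu_\ell=\mu_\ell$ bounds $\varepsilon_2(k)$. Since $(\by^j)^\top\bP\by^\ell=\int g_jg_\ell+e^c_{j,\ell}$ and the $g_\ell$ are orthogonal, the square of the last norm is $\sum_\ell q_\ell^{2k}\|g_\ell\|_{L^2}^2+\varepsilon_1(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sob}]
The definitions and~\eqref{eq:fh} give
\[
\mathbf{a}_{j,p}^\top\by^\ell=\int g_\ell Y_{j,p}+e^a_{\ell,j,p},\qquad(\bH\mathbf{a}_{j,p})_i=\mu_jY_{j,p}(\bx_i)+e^b_{i,j,p}.
\]
Multiply these two expressions, weight by $\omega_j$, and sum over $j$ and $p$. The integral vanishes unless $j=\ell$, where it is the coefficient of $Y_{\ell,p}$ in $g_\ell$. The terms that contain it therefore add up to $\omega_\ell(\mu_\ell g_\ell(\bx_i)+e^d_{i,\ell})$, and we obtain $\bH\bP_s\by^\ell=\mu_\ell\omega_\ell\by^\ell+\omega_\ell\boldsymbol{\varepsilon}^\ell$. Lemma~\ref{lem:eig} with $\nu_\ell=\mu_\ell\omega_\ell$ bounds $\boldsymbol{\varepsilon}_1(k)=\bA^k\by-\sum_\ell(1-2\eta\nu_\ell)^k\by^\ell$, and Theorem~\ref{thm:main} bounds $\boldsymbol{\varepsilon}_2(k)=\bz(k)-\bA^k\by$.
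\end{proof}

\end{document}
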